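\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
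\newcommand{\cR}{\mathcal{R}}

\title[Robust preconditioning of RDA for Darcy flow]{A Reconstructed Discontinuous Approximation for Darcy Flow with a Preconditioner Robust in Mesh Size, Degree and Elementwise Constant Permeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a reconstructed discontinuous approximation (RDA) of Darcy flow in coupled velocity--pressure form, with one unknown per element and scalar component, together with a piecewise constant preconditioner. On shape-regular, quasi-uniform polytopal meshes of a Lipschitz polytope, and for every positive elementwise constant permeability, preconditioned GMRES converges with a factor that depends only on the mesh regularity. It is independent of the mesh size, the polynomial degree and the permeability, which may jump by any amount across every face. If the permeability also varies inside elements, the iteration bound depends on its largest ratio within one element, and at most polynomially on the degree. This improves a theorem of Cui, Gao, Li, Liu, Yang and Zhao, which needs a convex domain and a Lipschitz permeability, and whose factor depends on the permeability and the degree. Both the scheme and the reconstruction are modified for this purpose. For elementwise smooth solutions the energy error has optimal order, with a constant that depends on the degree but not on the jumps. The number of elements in a patch is bounded independently of the mesh size and the permeability. It is large on general meshes. On uniform Cartesian meshes with elementwise constant permeability, an explicit formula uses at most $(m+2)^d$ elements for degree $m$.

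\noindent\textbf{keywords}: Darcy flow; Reconstructed discontinuous approximation; Discontinuous permeability; Degree-robust preconditioning.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron with boundary $\Gamma$. The subject of this paper is the Darcy system
\begin{equation}\label{eq:darcy}
\bu+\kappa\nabla p=0\quad\text{in }\Omega,\qquad \nabla\cdot\bu=f\quad\text{in }\Omega,\qquad \bu\cdot\bn=g\quad\text{on }\Gamma,
\end{equation}
for a velocity $\bu$ and a pressure $p$ of mean zero. The permeability $\kappa$ is positive, with $\kappa,\kappa^{-1}\in L^\infty(\Omega)$, and the data $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$ have equal integrals. In reservoir models such as SPE10~\cite{SPE10}, the permeability is given cell by cell, and neighboring values may differ by orders of magnitude.

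Stabilized mixed discontinuous Galerkin (DG) methods~\cite{BHMM,HMW} approximate $\bu$ and $p$ together without an inf-sup condition. Jumps of the coefficient are commonly treated by weighted averages and harmonic penalties~\cite{Dryja,ESZ}. Many preconditioners are available for the pressure equation. Piecewise constant coarse spaces are used in~\cite{DLVZ}, and multilevel methods for jump coefficients are analyzed in~\cite{AHZZ}. On cubical meshes, Li and Zheng~\cite{LZ} obtain Schwarz bounds that are uniform in the mesh size, the degree and the global contrast, under local conditions on the coefficient that include quasi-monotonicity. For conforming elements on hexahedra, low-order-refined preconditioners are uniform in the degree and in elementwise constant coefficients~\cite{PKD,Qin}. All these solvers act on systems whose number of unknowns per element grows with the degree.

The reconstructed discontinuous approximation (RDA)~\cite{LMSY} keeps one unknown per element and recovers a polynomial of degree $m$ from a patch of elements. Li, Liu and Yang~\cite{LLY} showed that the piecewise constant matrix is then a mesh-independent preconditioner. Their bound contains a reconstruction constant $\overline\Lambda_m$, whose growth in $m$ they left for future work. For two materials separated by a $C^2$ interface, the bound was made independent of the contrast in~\cite{LLYZ}. The closest result to ours is due to Cui, Gao, Li, Liu, Yang and Zhao~\cite[Theorem~4.1]{Cui}. For the coupled system~\eqref{eq:darcy}, they prove that the preconditioned GMRES residuals satisfy
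\begin{equation}\label{eq:old}
\|\mathbf r_k\|_{\mathbf A_0}\le\Big(1-\big(c/(C\overline\Lambda_m^2)\big)^2\Big)^{k/2}\|\mathbf r_0\|_{\mathbf A_0},
\end{equation}
provided that $\Omega$ is convex and $\kappa^{-1}\in W^{1,\infty}(\Omega)$. Their constants depend on $\kappa$ and $m$. Their face penalties do not vanish on the exact solution when $\kappa$ jumps.

This paper makes three contributions. First, on every shape-regular, quasi-uniform polytopal mesh we construct an RDA system, of the same size as in~\cite{Cui}, for which~\eqref{eq:old} improves to
\[
\|\mathbf r_k\|_{\mathbf A_0}\le(1-c)^{k/2}\|\mathbf r_0\|_{\mathbf A_0}
\]
for all degrees and all elementwise constant $\kappa$, with $c>0$ depending on the mesh regularity alone (Theorem~\ref{thm:gmres}). No convexity, quasi-monotonicity or minimal thickness of the materials is needed. The theorem also has a form for variable $\kappa$, which covers all the coefficients of~\cite{Cui}. Its main tool is a trace inequality whose leading constant is independent of $m$ and $\kappa$ (Lemma~\ref{lem:trace}). Second, we bound the error by a best approximation error in the full DG space, with a constant independent of the jumps (Theorem~\ref{thm:error}). The order is therefore $m$ for elementwise smooth solutions, even if each element is a different material. Third, for uniform Cartesian meshes and elementwise constant $\kappa$, we obtain both results with an explicit reconstruction on at most $(m+2)^d$ elements.

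Our scheme and reconstruction differ from those of~\cite{Cui}. The reconstruction depends on $\kappa$, which cannot be avoided (see the end of Section~\ref{sec:prec}). It is supplemented by a local correction computed from the data. On general meshes it couples velocity and pressure, and its patches grow quickly with $m$, so we claim no practical efficiency there. The velocity error is measured in $L^2$, and the error constants depend on $m$.

Section~\ref{sec:prelim} contains the notation and the trace inequality. Section~\ref{sec:scheme} gives the scheme, the two reconstructions and the error estimate. The preconditioner is analyzed in Section~\ref{sec:prec}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\Th$ be a partition of $\Omega$ into $N_e$ connected open polygons or polyhedra of diameter at most $h$. Shape regularity and quasi-uniformity are understood as follows, and are assumed throughout.

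\begin{assumption}\label{ass:mesh}
The partition $\Th$ has a conforming simplicial refinement $\widetilde{\mathcal T}_h$ in which every simplex contains a ball of radius $\varrho h$. Each face of $\Th$ is a flat union of facets of $\widetilde{\mathcal T}_h$, and it either separates two elements or lies on $\Gamma$.
\end{assumption}

Set $\kappa_K=\operatorname{ess\,inf}_K\kappa$, let $\bar\kappa$ be the piecewise constant function with these values, and put
\[
\vartheta=\|\kappa/\bar\kappa\|_{L^\infty(\Omega)}.
\]
Thus $\vartheta=1$ for every elementwise constant permeability. The constants $c,C>0$ depend only on $\varrho$ and on an upper bound $\vartheta_0$ for $\vartheta$. The constants $C_m$ may depend on $m$ as well. An operator is called \emph{local} if its value on an element involves only a number of surrounding layers that is bounded independently of $h$ and $\kappa$.

For $m\ge1$, let $Q_h$ consist of the functions that are, on each element, polynomials of degree at most $m$ in each variable. Let $X_h=[Q_h]^d\times Q_h$, and let $X_h^0$ be its subspace of piecewise constant pairs. We write $\Pi$ for the $L^2$ projection onto $Q_h$, or onto the traces of $Q_h$ on a face, and $\Pi^0$ for the elementwise mean. Derivatives are taken elementwise.

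Each face $e$ has a unit normal $\bn_e$ pointing from $K^-$ to $K^+$, and $\jump{q}=q^+-q^-$. We write $\kappa^\pm=\kappa_{K^\pm}$. Outside $\Omega$, the permeability and all functions are taken to be zero. Define
\[
\kappa_e=\frac{2\kappa^+\kappa^-}{\kappa^++\kappa^-},\qquad
\xi_e=\frac{2}{\kappa^++\kappa^-},\qquad
\avg{\bv}=\frac{\kappa^+\bv^-+\kappa^-\bv^+}{\kappa^++\kappa^-}\cdot\bn_e .
\]
Then $\kappa_e\le2\kappa_K$ and $\xi_e\le2/\kappa_K$ for $e\subset\partial K$. On interior faces, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weights}
\avg{\bv}^2\le\frac{\kappa_e}{2}\sum_\pm\frac{(\bv^\pm\cdot\bn_e)^2}{\kappa^\pm},\qquad
\kappa_e\jump{q}^2\le2\sum_\pm\kappa^\pm(q^\pm)^2 .
\end{equation}

Let $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ products over $\Omega$ and over the interior faces. We use
\begin{gather*}
\|q\|_\kappa=\|\bar\kappa^{1/2}q\|_{L^2(\Omega)},\qquad
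\|q\|_\xi=\|\bar\kappa^{-1/2}q\|_{L^2(\Omega)},\qquad
|\bv|_\partial^2=\sum_{K\in\Th}\frac{h}{\kappa_K}\|\bv\cdot\bn\|_{L^2(\partial K)}^2,\\
j(q,r)=h^{-1}\langle\kappa_e\jump{q},\jump{r}\rangle,\qquad |q|_J^2=j(q,q).
\end{gather*}
For a pair $V=(\bv,q)$ we set
\[
\en{V}^2=\|\bv\|_\xi^2+\|\nabla q\|_\kappa^2+|q|_J^2,\qquad
\|V\|_\circ^2=\|\bv\|_\xi^2+\|\nabla q\|_\kappa^2+|\Pi^0q|_J^2 .
\]
These seminorms vanish only on multiples of $(\boldsymbol 0,1)$, and they coincide on $X_h^0$. By~\eqref{eq:weights} and the trace and Poincar\'e inequalities on each element, $|q-\Pi^0q|_J\le C\|\nabla q\|_\kappa$. Hence
\begin{equation}\label{eq:circ}
c\|V\|_\circ\le\en{V}\le C\|V\|_\circ .
\end{equation}
From~\eqref{eq:weights} and the polynomial trace inequality on simplices~\cite{WH}, we also have
\begin{equation}\label{eq:basic}
|\langle\avg{\bv},\jump{q}\rangle|\le|\bv|_\partial\,|q|_J,\qquad\text{and}\qquad
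|\bv|_\partial\le Cm\|\bv\|_\xi\quad\text{if }\bv\in[Q_h]^d .
\end{equation}

The factor $m$ in~\eqref{eq:basic} can be removed for fields that nearly satisfy the homogeneous Darcy equations. For $\bv\in[Q_h]^d$, put $\hat\bv=\Pi(\bv/\kappa)$ and define the residual
\[
\cD\bv=\big(\nabla\cdot\bv,\ \jump{\bv\cdot\bn_e},\ \nabla\times\hat\bv,\ \jump{\hat\bv_\tau}\big).
\]
The subscript $\tau$ denotes the tangential part. The second entry is taken on all faces and the fourth on interior faces. Such quadruples $y$, with components in $Q_h$ or its traces, carry the norm
\[
\|y\|_Y^2=h^2\|y_1\|_\xi^2+h\sum_e\xi_e\|y_2\|_{L^2(e)}^2+h^2\|y_3\|_\kappa^2+h\sum_e\kappa_e\|y_4\|_{L^2(e)}^2 .
\]
The data of~\eqref{eq:darcy} are represented by $y_*=(\Pi f,-\Pi g,0,0)$, where $g=0$ on interior faces. Since $\|\hat\bv\|_\kappa\le\|\bv\|_\xi$, inverse inequalities give a number $\gamma\ge1$, depending only on $m$ and $\varrho$, such that $\|\cD\bv\|_Y^2\le\gamma\|\bv\|_\xi^2$.

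The next proof adapts the classical monotonicity of the scaled energy of a harmonic function; see~\cite{GL} for formulas of this type.

\begin{lemma}\label{lem:trace}
There are constants $C$, depending only on $\varrho$, and $C_m^*$, depending only on $m$ and $\varrho$, such that
\[
|\bv|_\partial\le C\|\bv\|_\xi+C_m^*\big(\|\cD\bv\|_Y+(\vartheta-1)\|\bv\|_\xi\big),\qquad\forall\,\bv\in[Q_h]^d .
\]
\end{lemma}

\begin{proof}
We scale so that $h=1$. Since $\|\hat\bv-\bv/\bar\kappa\|_\kappa\le(\vartheta-1)\|\bv\|_\xi$, replacing $\kappa$ by $\bar\kappa$ changes $\cD\bv$ by at most $C_m(\vartheta-1)\|\bv\|_\xi$, with $C_m$ independent of $\vartheta_0$. We may therefore assume $\kappa=\bar\kappa$, and we write $\bv=\kappa\bw$.

Fix a closed simplex $T_0\in\widetilde{\mathcal T}_h$. Let $\cN^2$ and $\eta^2$ be the contributions to $\|\bv\|_\xi^2$ and $\|\cD\bv\|_Y^2$ from the elements touching $T_0$ and from their faces. Let $F$ be a subsimplex of $T_0$ of any dimension between $0$ and $d$, let $\bx\in F$, and let $\lambda$ be the smallest barycentric coordinate of $\bx$ in $F$. Set
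\[
\Theta_F(\bx,r)=r^{-d}\sum_{T\in\widetilde{\mathcal T}_h,\ T\supset F}\ \int_{T\cap B(\bx,r)}\kappa|\bw|^2 .
\]
We first prove that
\begin{equation}\label{eq:mono}
\Theta_F(\bx,r)\le\Theta_F(\bx,\varrho\lambda)+C_m\eta\cN,\qquad 0<r\le\varrho\lambda .
\end{equation}

Take $\bx$ as the origin of the variable $\bz$. If $T\supset F$, the facets of $T$ that do not contain $F$ are at distance at least $2\varrho\lambda$ from the origin. Hence $T\cap B(0,r)=r\mathcal C_T$ for $r\le\varrho\lambda$, where $\mathcal C_T$ is the intersection of a fixed cone with the unit ball. Extend $\kappa|_T$ and the polynomial $\bw|_T$ to $\mathcal C_T$, and write $\bw=\sum_{k=0}^{dm}\bw_k$ with $\bw_k$ homogeneous of degree $k$. Then
\[
\Theta_F(\bx,r)=\sum_{k,l}r^{k+l}I_{kl},\qquad I_{kl}=\sum_{T\supset F}\int_{\mathcal C_T}\kappa\,\bw_k\cdot\bw_l .
\]
The diagonal terms are nondecreasing in $r$, and $r\le1$. So~\eqref{eq:mono} follows once we show $|I_{kl}|\le C_m\eta\cN$ for $k\ne l$.

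Put $b_l=\bz\cdot\bw_l$. Euler's identity gives
\[
\partial_ib_l=(l+1)w_{l,i}+\sum_jz_j(\partial_iw_{l,j}-\partial_jw_{l,i}).
\]
Multiplying by $\kappa w_{k,i}$, summing over $i$ and integrating by parts, we obtain
\begin{equation}\label{eq:green}
(l+1)I_{kl}=\sum_{T\supset F}\int_{\partial\mathcal C_T\cap\{|\bz|=1\}}\kappa\,b_kb_l+\varepsilon_{kl}.
\end{equation}
The remainder $\varepsilon_{kl}$ consists of volume integrals of $\kappa(\nabla\cdot\bw_k)b_l$, volume integrals with integrand bounded by $\kappa|\bw_k||\nabla\times\bw_l|$, and integrals of $\jump{\kappa\bw_k\cdot\bn_e\,b_l}$ over the flat sides of the cones. Sides that come from facets inside an element contribute nothing. On the other sides $\bz$ is tangential, so
\[
\jump{\kappa\bw_k\cdot\bn_e\,b_l}
=\jump{\kappa\bw_k\cdot\bn_e}\,\frac{\kappa^+b_l^++\kappa^-b_l^-}{\kappa^++\kappa^-}
+\avg{\kappa\bw_k}\ \bz\cdot\jump{(\bw_l)_\tau},
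\]
where the last term is absent on $\Gamma$. The square of the fraction is at most $\frac12\xi_e\sum_\pm\kappa^\pm(b_l^\pm)^2\le C_m\xi_e\cN^2$. By~\eqref{eq:weights}, $\avg{\kappa\bw_k}^2\le C_m\kappa_e\cN^2$.

Each of these sides lies in a hyperplane through the origin. The divergence, the curl and the jumps above are therefore homogeneous parts of the corresponding polynomials for $\bw$. By equivalence of norms on polynomials, they are bounded on the unit ball by $C_m$ times the $L^2$ norms of those polynomials on the simplex or facet. The weights match those of $\|\cdot\|_Y$, and we get $|\varepsilon_{kl}|\le C_m\eta\cN$. The integral in~\eqref{eq:green} and $I_{kl}$ are both symmetric in $k$ and $l$. Hence $(l-k)I_{kl}=\varepsilon_{kl}-\varepsilon_{lk}$, which proves~\eqref{eq:mono}.

Next we show, by induction on $\dim F$, that
\begin{equation}\label{eq:chain}
\Theta_F(\bx,r)\le C\cN^2+C_m\eta\cN,\qquad\forall\,\bx\in F,\ r>0 .
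\end{equation}
By~\eqref{eq:mono} we may assume $r\ge\varrho\lambda$. If $F$ is a vertex, then $\lambda=1$ and $\Theta_F(\bx,r)\le\varrho^{-d}\cN^2$. Otherwise, let $F'$ be the facet of $F$ opposite to the vertex with coordinate $\lambda$. There is $\bx'\in F'$ with $|\bx-\bx'|\le\lambda\le r/\varrho$. Every simplex containing $F$ contains $F'$, so
\[
\Theta_F(\bx,r)\le(1+\varrho^{-1})^d\,\Theta_{F'}\big(\bx',(1+\varrho^{-1})r\big).
\]
This gives~\eqref{eq:chain}.

Finally, take $F=T_0$ and let $r\to0$. We find $\kappa\|\bw\|_{L^\infty(T_0)}^2\le C\cN^2+C_m\eta^2$. The lemma follows by summing over $T_0$, since each element touches at most $C$ simplices.
\end{proof}

We reduce the residual term by a local filter. Let $\cD^*$ be the adjoint of $\cD$ for the norms $\|\cdot\|_\xi$ and $\|\cdot\|_Y$. For an integer $\ell\ge0$, define
\[
S=\gamma^{-1}\cD^*\cD,\qquad \Phi=(I-S)^\ell,\qquad \Psi=\gamma^{-1}\sum_{k=0}^{\ell-1}(I-S)^k\cD^* .
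\]
The operator $S$ couples only elements with a common face, and $0\le S\le I$. Thus $\|\Phi\|\le1$, $\|\Psi\|\le\ell$, and
\begin{equation}\label{eq:richardson}
\Phi\bv+\Psi y_*=\bv-\Psi(\cD\bv-y_*).
\end{equation}
This is the result of $\ell$ Richardson steps for the least squares problem $\cD\bv=y_*$. We use its smoothing property, which is familiar from multigrid theory~\cite{Hackbusch}.

\begin{lemma}\label{lem:filter}
If $2\ell+1\ge\gamma(C_m^*)^2$, then $|\Phi\bv|_\partial\le C\Lambda\|\bv\|_\xi$ for all $\bv\in[Q_h]^d$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{m,\ 1+C_m^*(\vartheta-1)\}.
\end{equation}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $z(1-z)^{2\ell}\le1/(2\ell+1)$. Hence $\|\cD\Phi\bv\|_Y^2\le\gamma(2\ell+1)^{-1}\|\bv\|_\xi^2$. Now apply both Lemma~\ref{lem:trace} and~\eqref{eq:basic} to $\Phi\bv$.
\end{proof}

\section{Numerical Scheme}\label{sec:scheme}

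We give two constructions, which share one formulation.
\begin{itemize}
\item[(G)] The mesh and the permeability are general, and $\ell$ is the smallest integer allowed by Lemma~\ref{lem:filter}.
\item[(C)] The elements are cells of a uniform rectangular grid, $\kappa$ is elementwise constant, and $\ell=0$. Here $\Phi=I$, $\Psi=0$ and $\Lambda=1$.
\end{itemize}
Neither construction requires $\Omega$ to be convex.

\subsection{Stabilized Formulation}

For $V=(\bv,q)$ and $W=(\bw,r)$ in $X_h$, define
\begin{align*}
\cA(V,W)&=\tfrac12(\kappa^{-1}\bv+\nabla q,\bw)+\tfrac12(\kappa\nabla q-\bv,\nabla r)
+\langle\avg{\Phi\bw},\jump{q}\rangle-\langle\avg{\Phi\bv},\jump{r}\rangle+j(q,r),\\
\cF(W)&=(f,r)-\int_\Gamma gr\,\mathrm ds+\langle\avg{\Psi y_*},\jump{r}\rangle .
\end{align*}
For $\ell=0$ this is the stabilized formulation of~\cite{BHMM,HMW}, with the weighted averages and harmonic penalty of~\cite{Dryja,ESZ}. Divergence and curl residuals appear as penalties in~\cite{CL,Cui}. Here they enter only through the filter. The form $\cA$ vanishes when either argument is $(\boldsymbol0,1)$, and $\cF(\boldsymbol0,1)=0$.

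\begin{lemma}\label{lem:stable}
For all $V,W\in X_h$, we have $\cA(V,V)\ge(2\vartheta)^{-1}\en{V}^2$ and
\begin{equation}\label{eq:bounded}
|\cA(V,W)|\le C\en{V}\,\en{W}+|\Phi\bv|_\partial\,|r|_J+|\Phi\bw|_\partial\,|q|_J .
\end{equation}
In particular, the norm of $\cA$ on $X_h$ is at most $Cm$, and in case \textup{(G)} it is at most $C\Lambda$.
\end{lemma}

\begin{proof}
The mixed terms cancel for $W=V$, so $\cA(V,V)=\frac12(\kappa^{-1}\bv,\bv)+\frac12(\kappa\nabla q,\nabla q)+|q|_J^2$. The claims follow from $\bar\kappa\le\kappa\le\vartheta\bar\kappa$, the Cauchy--Schwarz inequality, \eqref{eq:basic} and Lemma~\ref{lem:filter}.
\end{proof}

Solutions of~\eqref{eq:darcy} can be very rough, so we state consistency through auxiliary fluxes. Call $\bsig\in H(\operatorname{div};\Omega)$ \emph{admissible} if it is piecewise $H^1$ on $\widetilde{\mathcal T}_h$, $\Pi(\nabla\cdot\bsig)=\Pi f$, and $\Pi(\bsig\cdot\bn)=\Pi g$ on $\Gamma$. The Raviart--Thomas mixed solution of degree $dm$ on $\widetilde{\mathcal T}_h$ is admissible. So is $\bu$, if it is elementwise $H^1$. Put
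\[
\delta(V,\bsig)=\|\bv+\kappa\nabla q\|_\xi+|q|_J+\|\bv-\bsig\|_\xi+|\bv-\bsig|_\partial .
\]

\begin{lemma}\label{lem:consistent}
For all $V,W\in X_h$ and every admissible $\bsig$,
\[
\|\cD\bv-y_*\|_Y\le C_m\delta(V,\bsig),\qquad |\cA(V,W)-\cF(W)|\le C_m\delta(V,\bsig)\en{W}.
\]
\end{lemma}

\begin{proof}
The first entry of $\cD\bv-y_*$ is $\Pi\nabla\cdot(\bv-\bsig)$. We bound it by testing with itself on each element, integrating by parts and using inverse inequalities. The second entry is $\Pi\jump{(\bv-\bsig)\cdot\bn_e}$, which is controlled by $|\bv-\bsig|_\partial$. For the last two entries, write $\hat\bv=-\nabla q+\Pi(\kappa^{-1}\bv+\nabla q)$. The field $\nabla q$ is curl-free, and its tangential jump is the tangential gradient of $\jump q$. Inverse inequalities now give the first estimate.

Integration by parts yields $(f,r)-\int_\Gamma gr\,\mathrm ds=-(\bsig,\nabla r)-\langle\avg{\bsig},\jump r\rangle$. With~\eqref{eq:richardson} we obtain
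\begin{align*}
\cA(V,W)-\cF(W)={}&\tfrac12(\kappa^{-1}\bv+\nabla q,\bw+\kappa\nabla r)+(\bsig-\bv,\nabla r)\\
&+\langle\avg{\bsig-\bv+\Psi(\cD\bv-y_*)},\jump r\rangle+\langle\avg{\Phi\bw},\jump q\rangle+j(q,r).
\end{align*}
The second estimate follows from the first one and~\eqref{eq:basic}.
\end{proof}

In each case we shall define a local linear reconstruction $\cR:X_h^0\to X_h$, independent of $f$ and $g$, such that
\begin{equation}\label{eq:lower}
\cR(\boldsymbol0,1)=(\boldsymbol0,1),\qquad \|\cR V\|_\circ\ge\en{V},\quad\forall\,V\in X_h^0 .
\end{equation}
We shall also define a correction $U_*\in X_h$, computed locally from $f$ and $g$. Let $X_{h,0}^0$ consist of the pairs in $X_h^0$ whose pressure has mean zero. The discrete problem is to find $U_0\in X_{h,0}^0$ such that $U_h=U_*+\cR U_0$ satisfies
\begin{equation}\label{eq:discrete}
\cA(U_h,\cR W)=\cF(\cR W),\qquad\forall\,W\in X_{h,0}^0 .
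\end{equation}
It has $(d+1)N_e-1$ unknowns for every $m$, and $U_*$ affects only its right-hand side. By Lemma~\ref{lem:stable}, \eqref{eq:circ} and~\eqref{eq:lower}, it has a unique solution, and the equation then holds for all $W\in X_h^0$.

\subsection{Reconstruction on General Meshes}

We divide $\Th$ into disjoint patches. An element is a \emph{border element} if another patch can be reached from it by crossing at most $\ell+1$ faces. Otherwise it is an \emph{inner element}.

\begin{lemma}\label{lem:patch}
There is $L_0$, depending only on $\varrho$ and $\Omega$, with the following property. For $L=L_0(\ell+2)(m+1)^d$, the mesh can be divided into patches of diameter at most $4Lh$, each having at least $(d+1)(m+1)^d$ times as many elements as border elements.
\end{lemma}

\begin{proof}
Let $L_0\ge8$ and $H=Lh$. Choose a maximal set of centers in $\Omega$ at mutual distances at least $H$. Pick $\bx_K\in K$, and assign $K$ to a center nearest to $\bx_K$. This center is within distance $H$ of $\bx_K$, which gives the diameter bound. If there is only one center, there are no border elements.

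Otherwise $H\le\operatorname{diam}\Omega$. A patch contains all elements meeting the ball of radius $H/4$ around its center. As $\Omega$ is Lipschitz, it has at least $c_\Omega L^d$ elements, with $c_\Omega>0$. A border element lies within $(\ell+3)h$ of the bisecting hyperplane between its center and another center at distance at most $3H$. There are at most $7^d$ such centers. Comparing volumes, the patch has at most $C(\ell+2)L^{d-1}$ border elements. It remains to take $L_0$ large.
\end{proof}

Let $X(K)\subset X_h$ consist of the pairs supported in $K$ whose components all have mean zero. The decomposition $X_h=X_h^0\oplus\bigoplus_KX(K)$ is orthogonal for $\|\cdot\|_\circ$, and $\dim X(K)=(d+1)((m+1)^d-1)$.

For each border element $K$, choose a $\|\cdot\|_\circ$-orthonormal basis of $X(K)$. By Lemma~\ref{lem:patch}, we can assign to each of these basis functions $\phi$ its own inner element $K_\phi$ in the same patch. Let $\chi_\phi\in X_h^0$ be a pair of unit norm whose only nonzero entry is the first velocity component on $K_\phi$. Every $V\in X_h^0$ has a unique form $V'+\sum_\phi\alpha_\phi\chi_\phi$, where these entries of $V'$ vanish. Define
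\[
EV=V'+\sum_\phi\alpha_\phi\phi,\qquad B_h=\operatorname{span}\{\chi_\phi\}\oplus\bigoplus_{K\text{ inner}}X(K).
\]
By orthogonality,
\begin{equation}\label{eq:split}
X_h=EX_h^0\oplus B_h,\qquad \|EV+W\|_\circ^2=\en{V}^2+\|W\|_\circ^2,\quad\forall\,V\in X_h^0,\ W\in B_h .
\end{equation}
The form $\cA$ is coercive on $B_h$, where $\en{\cdot}$ is a norm. We can thus define $\cR V\in EV+B_h$ and $U_*\in B_h$ by
\begin{equation}\label{eq:RG}
\cA(\cR V,W)=0,\qquad \cA(U_*,W)=\cF(W),\qquad\forall\,W\in B_h .
\end{equation}

The form $\cA$ couples two elements only if they are at most $\ell+1$ faces apart. Hence~\eqref{eq:RG} splits into independent problems, one for each patch, and $\cR$ and $U_*$ are local. Property~\eqref{eq:lower} follows from~\eqref{eq:split} and $E(\boldsymbol0,1)=(\boldsymbol0,1)$. The construction is a form of static condensation. It preserves all element means of the pressure, and it uses some velocity unknowns to carry the high-order modes of the border elements.

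\subsection{Reconstruction on Cartesian Meshes}

In case (C), every $\bn_e$ is taken to be a coordinate vector. We begin with one \emph{row}, that is, a maximal string of adjacent cells in a coordinate direction. Its cells are rescaled to unit length and have the local coordinate $s\in[-\frac12,\frac12]$.

Give the cells weights $a_K>0$, and extend functions by zero beyond the row. On an inner face of the row, let $a_e$ and $a_e^*$ be the harmonic means of $a^\pm$ and of $1/a^\pm$. On the two end faces, put $(a_e,a_e^*)=(0,2/a_K)$ for a row of \emph{type N}, and $(a_e,a_e^*)=(2a_K,0)$ for a row of \emph{type D}. Cell vectors have the norm $\|q\|^2=\sum_Ka_Kq_K^2$. Face vectors vanish where $a_e=0$ and have the norm $\|F\|^2=\sum_{a_e>0}F_e^2/a_e$. With $F_l,F_r$ the values on the left and right face of $K$, define
\[
(Gq)_e=a_e\jump q,\qquad (MF)_K=\frac{F_l+F_r}{2a_K},\qquad Z=\tfrac14G^*G .
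\]
The adjoint of $G$ is $(G^*F)_K=(F_l-F_r)/a_K$, so $\|MF\|^2+\frac14\|G^*F\|^2=\|F\|^2$. It follows that, for all weights,
\begin{equation}\label{eq:spectral}
\|G\|\le2,\qquad 0\le Z\le I,\qquad (MG)^*MG=4Z(I-Z).
\end{equation}
Let $c_k=4^{-k}\binom{2k}{k}$ and $\omega_k(s)=\prod_{i=1}^k\big(1-4s^2/(2i-1)^2\big)$. We set
\begin{equation}\label{eq:R1}
R(s)=\sum_{0\le2k\le m}\frac{c_k}{2k+1}\,(s\omega_k)'(s)\,Z^k-\frac14\sum_{1\le2k-1\le m}c_k\,\omega_k'(s)\,MGZ^{k-1}.
\end{equation}
The polynomial reconstructed on $K$ from $q$ is $s\mapsto(R(s)q)_K$. It has degree at most $m$ and involves at most $\lceil m/2\rceil$ cells on each side. For example, $R(s)=I+sMG+(\frac16-2s^2)Z$ when $m=2$.

Formula~\eqref{eq:R1} is the derivative of Bessel's interpolation formula, with differences replaced by their harmonically weighted versions. It was suggested by the relation between continuous and discrete Laplacians on equilateral networks~\cite{vonBelow}.

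\begin{lemma}\label{lem:row}
For both types of row, the following statements hold.
\begin{itemize}
\item[(i)] The mean of $R(s)$ is $I$, and for $|s|\le\frac12$,
\[
\|R'(s)q\|\le7\|Gq\|,\qquad \|R(s)q-q\|\le\tfrac72\|Gq\|,\qquad\|R(s)\|\le8 .
\]
\item[(ii)] There is a local linear map $\mathcal L$, from families of face values $(J^k,N^k)_{0\le2k\le m}$ to piecewise polynomials of degree at most $m$, such that
\[
\|\mathcal L(J,N)(s)\|^2\le C_m\sum_{k,e}\big(a_e|J_e^k|^2+a_e^*|N_e^k|^2\big),\qquad |s|\le\tfrac12 .
\]
Every piecewise polynomial $\psi$ of degree at most $m$, with cell means $\overline\psi$, satisfies $\psi-R\overline\psi=\mathcal L(J,N)$ for $J^k=\jump{\psi^{(2k)}}$ and $N^k=\jump{a\psi^{(2k+1)}}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The mean is $I$ because $\omega_k(\pm\frac12)=0$ for $k\ge1$. Put $\lambda_i=4/(2i-1)^2$. Then $\sum_i\lambda_i=\pi^2/2$ and $\sum_{i\ne i'}\lambda_i\lambda_{i'}=\pi^4/12<\pi^2$. All factors of $\omega_k$ lie in $[0,1]$. By the product rule, $\omega_k''$ is the sum of a term in $[-\pi^2,0]$ and a term in $[0,\pi^4/12]$. Hence
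\[
|\omega_k''|\le\pi^2,\qquad|\omega_k'|\le\pi^2/2,\qquad|(s\omega_k)''|\le3\pi^2/2 .
\]
The Taylor series of $\arcsin z$ and $(1-z)^{-1/2}$ give
\[
\sum_{k\ge1}\frac{c_k}{2k+1}=\frac\pi2-1,\qquad
\sqrt{1-z}\,\sum_{k\ge1}c_kz^{k-1}=\frac1{1+\sqrt{1-z}}\le1\quad(0\le z<1).
\]
By~\eqref{eq:spectral}, $\|Z^kq\|\le\frac12\|Gq\|$ for $k\ge1$. Moreover, for every polynomial $\varphi$,
\[
\|MG\varphi(Z)q\|\le\max_{0\le z\le1}\sqrt{1-z}\,|\varphi(z)|\ \|Gq\| .
\]
Differentiating~\eqref{eq:R1}, we conclude that
\[
\|R'(s)q\|\le\Big(\frac{3\pi^2}{4}\Big(\frac\pi2-1\Big)+\frac{\pi^2}4\Big)\|Gq\|\le7\|Gq\| .
\]
Comparison with the mean gives the second bound, and $\|G\|\le2$ gives the third.

(ii) For a polynomial $P$, let $\overline P$ be its mean over $(-\frac12,\frac12)$, and put
\[
\zeta P=-\tfrac14\big(P(\cdot+1)-2P+P(\cdot-1)\big),\qquad \mu P=\tfrac12\big(P(\cdot+1)-P(\cdot-1)\big).
\]
Bessel's formula~\cite[Chapter~4]{Hildebrand} at the nodes $\pm\frac12,\pm\frac32,\dots$, applied to a primitive of $P$, is the finite identity
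\[
\int_0^sP=\mathrm{const}+\sum_{k\ge0}\frac{c_k}{2k+1}\,s\omega_k(s)\,\overline{\zeta^kP}-\frac14\sum_{k\ge1}c_k\,\omega_k(s)\,\overline{\mu\zeta^{k-1}P}.
\]
Let $\zeta$ and $\mu$ act separately on the polynomial of each cell. They lower the degree by two and by one. After differentiating this identity, we see that it suffices to express $Z^k\overline\psi-\overline{\zeta^k\psi}$ and $MGZ^{k-1}\overline\psi-\overline{\mu\zeta^{k-1}\psi}$ as local bounded linear functions of $(J,N)$.

Place a face $e$ at the origin. Let $\alpha^\pm$ and $\beta^\pm$ be the integrals over $(0,1)$ of the even and odd parts of the polynomials $\psi^\pm$. The adjacent cell means are $\alpha^\pm\pm\beta^\pm$. A direct computation gives
\begin{equation}\label{eq:face}
(G\overline\psi)_e=2a^\pm\beta^\pm+a_e\jump\alpha\mp a_e^*a^\pm\jump{a\beta}.
\end{equation}
This also holds on an end face of either type, for the side that belongs to the row. Here
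\[
\jump\alpha=\sum_k\frac{J^k}{(2k+1)!},\qquad \jump{a\beta}=\sum_k\frac{N^k}{(2k+2)!}.
\]
The squares of the last two terms in~\eqref{eq:face}, divided by $a^\pm$, are at most $2a_e\jump\alpha^2$ and $2a_e^*\jump{a\beta}^2$. The number $2\beta^\pm$ is the difference between the means of the single polynomial $\psi^\pm$ over $(0,1)$ and $(-1,0)$. Using~\eqref{eq:face} on both faces of each cell, we get
\[
Z\overline\psi=\overline{\zeta\psi}+\varepsilon(\psi),\qquad MG\overline\psi=\overline{\mu\psi}+\varepsilon'(\psi),
\]
where $\varepsilon$ and $\varepsilon'$ are local linear functions of $(J,N)$ with the required bound. Iteration yields
\begin{align*}
Z^k\overline\psi-\overline{\zeta^k\psi}&=\sum_{i=0}^{k-1}Z^{k-1-i}\varepsilon(\zeta^i\psi),\\
MGZ^{k-1}\overline\psi-\overline{\mu\zeta^{k-1}\psi}&=\varepsilon'(\zeta^{k-1}\psi)+MG\big(Z^{k-1}\overline\psi-\overline{\zeta^{k-1}\psi}\big).
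\end{align*}
Since $\zeta$ is a combination of derivatives of even order, the families $(J,N)$ of $\zeta^i\psi$ are fixed linear combinations of those of $\psi$. These formulas make sense for arbitrary $(J,N)$ and define $\mathcal L$. Its bound follows from $\|Z\|\le1$ and $\|MG\|\le1$.
\end{proof}

Let $R_j(s)$ be~\eqref{eq:R1} applied to all rows in direction $j$, with weights $\kappa$ and type N. Let $R_j^{\mathrm D}(s)$ be the same operator with weights $1/\kappa$ and type D. The pairs $(a_e,a_e^*)$ are $(\kappa_e,\xi_e)$ for the first operator and $(\xi_e,\kappa_e)$ for the second. Both $R_j(s)$ and $\kappa^{-1}R_j^{\mathrm D}(s)\kappa$ have norm at most $8$ in $\|\cdot\|_\kappa$.

We regard a member of $Q_h$ as a cell vector depending on the local coordinates $\bs\in[-\frac12,\frac12]^d$, and put
\[
(\cR^{(0)}q)(\bs)=R_d(s_d)\cdots R_1(s_1)q .
\]
For $1\le i\le d$, let $\cR^{(i)}$ be the same product with $R_i$ replaced by $\kappa^{-1}R_i^{\mathrm D}\kappa$. The reconstruction is
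\begin{equation}\label{eq:RC}
\cR(\bv,q)=\Big(\big(\kappa\,\cR^{(i)}(v_i/\kappa)\big)_{i=1}^d,\ \cR^{(0)}q\Big).
\end{equation}
It involves at most $(m+2)^d$ elements. By Lemma~\ref{lem:row}(i), $\Pi^0\cR=I$. Also $G1=0$ for type N, so~\eqref{eq:lower} holds.

To define $U_*$, we derive higher jump conditions from the differential equation, as in the immersed interface method~\cite{LeVequeLi}.

\begin{lemma}\label{lem:reproduce}
In case \textup{(C)} there is a local linear map $\cB$, with values in $X_h$, such that $\en{\cB(\jump q,y)}\le C_m(|q|_J+\|y\|_Y)$ for all $q\in Q_h$ and all $y$, and
\[
V-\cR\Pi^0V=\cB(\jump q,\cD\bv)\qquad\text{if }V=(\bv,q)\in X_h\text{ and }\bv=-\kappa\nabla q .
\]
Here $\jump q$ is taken on interior faces.
\end{lemma}

\begin{proof}
Scale so that $h=1$. The side lengths of the cells then lie in $[2\varrho,1]$, and their powers are absorbed in $C_m$. On a face normal to direction $j$, let $\Delta_\tau$ be the tangential Laplacian. Put $J^0=\jump q$, $N^0=-y_2$, and for $0\le k\le m$,
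\[
J^{k+1}=-\jump{\kappa^{-1}\partial_j^{2k}y_1}-\Delta_\tau J^k,\qquad
N^{k+1}=-\jump{\partial_j^{2k+1}y_1}-\Delta_\tau N^k .
\]
The $J^k$ are needed on interior faces only. Inverse inequalities and the bounds on $\kappa_e$ and $\xi_e$ give
\begin{equation}\label{eq:defects}
\sum_{k,e}\big(\kappa_e\|J^k\|_{H^1(e)}^2+\xi_e\|N^k\|_{H^1(e)}^2\big)\le C_m\big(|q|_J^2+\|y\|_Y^2\big).
\end{equation}
If $y=\cD(-\kappa\nabla q)$, then $y_1=-\kappa\Delta q$, and induction shows that $J^k=\jump{\partial_j^{2k}q}$ and $N^k=\jump{\kappa\partial_j^{2k+1}q}$.

Let $\cQ_j$ denote averaging in $s_j$ followed by $R_j(s_j)$. This operator on $Q_h$ has norm at most $8$ in $\|\cdot\|_\kappa$, and $\cR^{(0)}\Pi^0=\cQ_d\cdots\cQ_1$. Therefore
\[
I-\cR^{(0)}\Pi^0=\sum_{j=1}^d\cQ_d\cdots\cQ_{j+1}(I-\cQ_j).
\]
The same identity holds for $\cR^{(i)}$, with the $i$-th factor modified. We apply these identities to $q$ and to $\partial_iq$, respectively. For each value of the transverse coordinates, Lemma~\ref{lem:row}(ii) expresses the last factor through the following face values:
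\begin{itemize}
\item $(J^k,N^k)$ for $q$;
\item $(\partial_iJ^k,\partial_iN^k)$ for $\partial_iq$ in a direction $j\ne i$;
\item $(N^k,J^{k+1})$ for $\kappa\partial_iq$ in direction $i$, where the weights are $1/\kappa$ and the type is D.
\end{itemize}
The resulting expressions define $\cB$ for arbitrary arguments. In all three cases the weights agree with~\eqref{eq:defects}. This bounds the velocity in $\|\cdot\|_\xi$ and the pressure in $\|\cdot\|_\kappa$. The inverse inequality $\|\nabla r\|_\kappa+|r|_J\le C_m\|r\|_\kappa$ on $Q_h$ finishes the proof.
\end{proof}

In case (C) we take $U_*=\cB(0,y_*)$.

\subsection{Error Estimate}

\begin{theorem}\label{thm:error}
Let $U=(\bu,p)$ be the weak solution of~\eqref{eq:darcy}, and let $U_h$ solve~\eqref{eq:discrete} in case \textup{(G)} or \textup{(C)}. Then
\begin{equation}\label{eq:best}
\en{U-U_h}\le C_m\inf_{V,\bsig}\big(\en{U-V}+\|\bv-\bsig\|_\xi+|\bv-\bsig|_\partial\big),
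\end{equation}
where $V=(\bv,q)$ ranges over $X_h$ and $\bsig$ over the admissible fields. If $\bu$ is elementwise $H^t$ and $p$ is elementwise $H^{t+1}$ for an integer $1\le t\le m$, then
\begin{equation}\label{eq:rate}
\en{U-U_h}\le C_mh^t\Big(\sum_{K\in\Th}\big(\kappa_K^{-1}|\bu|_{H^t(K)}^2+\kappa_K|p|_{H^{t+1}(K)}^2\big)\Big)^{1/2}.
\end{equation}
The constant $C_m$ depends only on $m$, $\varrho$ and $\vartheta_0$.
\end{theorem}

\begin{proof}
Fix $V$ and $\bsig$, and write $\delta=\delta(V,\bsig)$. Since $\bu=-\kappa\nabla p$ and $|p|_J=0$, $\delta$ is at most $C$ times the expression in parentheses in~\eqref{eq:best}. We look for $\widetilde V\in X_h$ such that $\en{V-\widetilde V}\le C_m\delta$ and such that $W=U_h-\widetilde V$ satisfies $\cA(U_h,W)=\cF(W)$.

In case (G), \eqref{eq:discrete} and~\eqref{eq:RG} give this equation for all $W\in\cR X_h^0+B_h=X_h$. We take $\widetilde V=V$.

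In case (C), put $\bv'=-\kappa\nabla q$, $V'=(\bv',q)$ and $\widetilde V=U_*+\cR\Pi^0V'$. Then $W\in\cR X_h^0$ and $\en{V-V'}\le\delta$. By Lemma~\ref{lem:reproduce}, $V'-\widetilde V=\cB(\jump q,\cD\bv'-y_*)$. Lemma~\ref{lem:consistent} gives $\|\cD\bv'-y_*\|_Y\le\|\cD\bv-y_*\|_Y+\gamma^{1/2}\delta\le C_m\delta$, as required.

In both cases, Lemmas~\ref{lem:stable} and~\ref{lem:consistent} yield
\[
c\en{W}^2\le\cA(W,W)=\cF(W)-\cA(V,W)+\cA(V-\widetilde V,W)\le C_m\delta\en{W}.
\]
The triangle inequality proves~\eqref{eq:best}. For~\eqref{eq:rate}, take $V=(\Pi\bu,\Pi p)$ and $\bsig=\bu$, and use~\eqref{eq:weights} with the trace and Bramble--Hilbert inequalities on each element.
\end{proof}

Estimate~\eqref{eq:rate} asks for no smoothness across faces. For instance, let $\Omega$ be a box and $\kappa$ an elementwise constant product of functions of one variable. Products of the one-dimensional Neumann eigenfunctions are then elementwise analytic solutions for the corresponding sources, whatever the jumps. For other coefficients, singularities at vertices and edges may limit the rate, and~\eqref{eq:best} is the relevant estimate.

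\section{Preconditioning Method}\label{sec:prec}

Fix a basis of $X_{h,0}^0$. Problem~\eqref{eq:discrete} becomes $\mathbf A\mathbf x=\mathbf f$, where $\mathbf y^{\mathrm T}\mathbf A\mathbf x=\cA(\cR V,\cR W)$ for the coefficient vectors $\mathbf x,\mathbf y$ of $V,W$. As in~\cite{Cui,LLY}, the preconditioner comes from the energy norm on piecewise constants. We let $\mathbf A_0$ be the matrix of
\[
\cA^0(V,W)=(\bar\kappa^{-1}\bv,\bw)+j(q,r),\qquad V=(\bv,q),\ W=(\bw,r)\in X_{h,0}^0 .
\]
It is symmetric positive definite and does not depend on $m$. In elementwise unknowns, its velocity block is diagonal. Its pressure block is the graph Laplacian with weights $\kappa_e|e|/h$, restricted to mean zero.

\begin{lemma}\label{lem:equiv}
In both cases \textup{(G)} and \textup{(C)}, all $V,W\in X_h^0$ satisfy
\[
c\en{V}\le\en{\cR V}\le C\Lambda\en{V},\qquad |\cA(\cR V,\cR W)|\le C\Lambda^2\en{V}\,\en{W}.
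\]
\end{lemma}

\begin{proof}
The lower bound follows from~\eqref{eq:circ} and~\eqref{eq:lower}.

In case (G), $\cR W-EW\in B_h$, and $\en{EW}\le C\en{W}$ by~\eqref{eq:circ} and~\eqref{eq:split}. Hence~\eqref{eq:RG} and Lemma~\ref{lem:stable} give
\[
|\cA(\cR V,\cR W)|=|\cA(\cR V,EW)|\le C\Lambda\en{\cR V}\,\en{W}.
\]
Taking $W=V$ and using coercivity, we obtain $\en{\cR V}\le C\Lambda\en V$. Inserting this into the same inequality gives the last claim.

In case (C), scale so that $h=1$ and write $\cR V=(\tilde\bv,\tilde q)$. By Lemma~\ref{lem:row}(i), $\|\tilde\bv(\bs)\|_\xi\le8^d\|\bv\|_\xi$ for every fixed $\bs$. Integration over the reference cell and over its boundary gives
\begin{equation}\label{eq:velC}
\|\tilde\bv\|_\xi+|\tilde\bv|_\partial\le C\|\bv\|_\xi .
\end{equation}
Let $G_j$ be the operator $G$ associated with $R_j$, and let $\|\cdot\|$ denote the row norms, summed in squares over all rows. Then $\sum_j\|G_jq\|^2\le C|q|_J^2$. We have
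\[
R_{i-1}\cdots R_1-I=\sum_{j<i}R_{i-1}\cdots R_{j+1}(R_j-I).
\]
Together with Lemma~\ref{lem:row}(i) and $\|G_i\|\le2$, this gives, for every $\bs$,
\[
\|\partial_{s_i}\tilde q(\bs)\|\le7\cdot8^{d-i}\|G_iR_{i-1}\cdots R_1q\|
\le7\cdot8^{d-i}\Big(\|G_iq\|+7\sum_{j<i}8^{i-1-j}\|G_jq\|\Big).
\]
Thus $\|\nabla\tilde q\|_\kappa\le C|q|_J$. Since $\Pi^0\tilde q=q$, we obtain $\en{\cR V}\le C\|\cR V\|_\circ\le C\en V$. The last claim follows from~\eqref{eq:bounded} with $\Phi=I$ and from~\eqref{eq:velC}.
\end{proof}

We consider GMRES for $\mathbf A_0^{-1}\mathbf A\mathbf x=\mathbf A_0^{-1}\mathbf f$ in the inner product $(\mathbf x,\mathbf y)_{\mathbf A_0}=\mathbf y^{\mathrm T}\mathbf A_0\mathbf x$. Its iterates are $\mathbf x_k$, and its residuals are $\mathbf r_k=\mathbf A_0^{-1}(\mathbf f-\mathbf A\mathbf x_k)$.

\begin{theorem}\label{thm:gmres}
Let Assumption~\ref{ass:mesh} hold, let $m\ge1$, and let $\vartheta\le\vartheta_0$. Use construction \textup{(G)}, or construction \textup{(C)} if the mesh is uniform Cartesian and $\kappa$ is elementwise constant. Then there is $c\in(0,1)$, depending only on $\varrho$ and $\vartheta_0$, such that
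\[
\|\mathbf r_k\|_{\mathbf A_0}\le\big(1-c\Lambda^{-4}\big)^{k/2}\|\mathbf r_0\|_{\mathbf A_0},\qquad \Lambda=\min\{m,\ 1+C_m^*(\vartheta-1)\}.
\]
In particular, for every positive elementwise constant permeability,
\[
\|\mathbf r_k\|_{\mathbf A_0}\le(1-c)^{k/2}\|\mathbf r_0\|_{\mathbf A_0},
\]
where $c$ depends only on $\varrho$, and not on $h$, $m$, $\kappa$ or $\Omega$.
\end{theorem}

\begin{proof}
We use the argument of~\cite{EES}. Put $\mathbf T=\mathbf A_0^{-1}\mathbf A$. Since $\cA^0(V,V)=\en V^2$, Lemmas~\ref{lem:stable} and~\ref{lem:equiv} give constants $c_0,C_0>0$, depending only on $\varrho$ and $\vartheta_0$, such that
\[
(\mathbf T\mathbf x,\mathbf x)_{\mathbf A_0}\ge c_0\|\mathbf x\|_{\mathbf A_0}^2,\qquad
\|\mathbf T\mathbf x\|_{\mathbf A_0}\le C_0\Lambda^2\|\mathbf x\|_{\mathbf A_0}.
\]
For $\alpha=c_0/(C_0^2\Lambda^4)$, expanding the square shows that $\|I-\alpha\mathbf T\|_{\mathbf A_0}^2\le1-c_0^2/(C_0^2\Lambda^4)$. GMRES minimizes the residual, so $\|\mathbf r_k\|_{\mathbf A_0}\le\|(I-\alpha\mathbf T)^k\mathbf r_0\|_{\mathbf A_0}$. This proves the first estimate. For elementwise constant $\kappa$, we take $\vartheta_0=1$, and then $\Lambda=1$.
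\end{proof}

Theorem~\ref{thm:gmres} covers the coefficients of~\cite{Cui}. If $\Omega$ is convex and $\kappa^{-1}\in W^{1,\infty}(\Omega)$, then
\[
\vartheta\le1+h\,\|\kappa\|_{L^\infty(\Omega)}\|\nabla\kappa^{-1}\|_{L^\infty(\Omega)} .
\]
The convergence is therefore uniform in $h$. Once $h$ is small enough in terms of $m$ and $\kappa$, we have $\vartheta\le2$ and $\Lambda\le2$, and the factor depends on $\varrho$ alone. The proof also applies when $\mathbf A_0$ is replaced by a spectrally equivalent symmetric positive definite matrix. The constant $c$ then depends on the equivalence constants as well.

Finally, the reconstruction has to depend on the permeability. Suppose that $\cR$ is independent of $\kappa$, and that the pressure of $\cR(\boldsymbol0,q)$ is nonconstant on some element $K$ for some $q$. This is the case for the least squares reconstruction of~\cite{Cui}. Let $\kappa=1$ outside $K$, and let $\kappa_K\to\infty$. Then $|q|_J$ stays bounded because $\kappa_e\le2$, whereas $\en{\cR(\boldsymbol0,q)}\to\infty$. No such reconstruction satisfies Lemma~\ref{lem:equiv}.

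\section{Conclusion}\label{sec:concl}

On shape-regular, quasi-uniform polytopal meshes, Darcy flow with any elementwise constant permeability admits a local RDA discretization whose piecewise constant preconditioner gives a GMRES factor independent of the mesh size, the degree and the permeability. The error bound is independent of the jumps and has optimal order for elementwise smooth solutions, with a constant that depends on the degree. On uniform Cartesian meshes the reconstruction is explicit and has small patches. The results are theoretical, and we report no computations. Whether patches of comparable size suffice on general meshes remains open.

\end{document}
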